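\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\VEC}{vec}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Time-Varying Quantile VAR Models:\\ Short Proofs of the Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GLP} give a uniform Bahadur representation for time-varying quantile vector autoregressions, and central limit theorems for the coefficients and the quantile impulse responses. We prove these results by short direct arguments. The representation follows from one Chernoff bound, because the remainder of a convex loss is nonnegative. The impulse response theorem follows from a single comparison of the fitted smoothed score with the stationary unsmoothed score. The arguments also remove a logarithm and weaken the condition on the smoothing parameter.

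The representation needs one qualification. Under the original assumptions, its error probability tends to zero uniformly in rescaled time. The version with the supremum over time inside the probability is false under those assumptions alone. We give a counterexample, and prove that version under any one of three additional conditions.

\medskip
\noindent\textit{Keywords}: Bahadur Representation; Convexity; Functional Dependence; Quantile Impulse Response

\noindent\textit{JEL Classification}: C14, C32
\end{abstract}

\section{Introduction}

Quantile autoregressions \citep{KX} let the dynamics of a series differ across its conditional distribution, and locally stationary models \citep{Dahlhaus} let them drift over time. \citet{GLP}, henceforth GLP, combine the two in a vector autoregression (VAR), fitted by local-linear regression with a smoothed check function. Their theory has two main results. Their Theorem 2.1 is a uniform Bahadur representation of the objective function, which yields asymptotic normality of the coefficients (their Theorem 2.2). Their Theorem 2.4 gives asymptotic normality of the time-varying quantile impulse response (TV-QIR). This paper gives short proofs of these three theorems.

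The only earlier proofs known to us are those of GLP. For the representation, they bound a variance at a fixed parameter value and time point, and appeal to similar arguments for uniformity. Their proof for the TV-QIR draws on nine preliminary lemmas. It passes through a variance bound for the remainder of the loss, a convergence rate, an auxiliary estimator, removal of the smoothing, a stationary approximation, a finitely dependent approximation, and a decomposition into big and small blocks.

The closest work in method is \citet{ZW}, on quantile curves without regressors. From it we take the combination of martingale projections, dominated convergence and the convexity argument of \citet{Pollard} and \citet{HP}. Related theory is in \citet{WZ} and \citet{DRW}. The dependence measure is due to \citet{Wu}, the martingale approximation to \citet{Gordin} and \citet{Hannan}, and the exponential inequality to \citet{Freedman}. The integral form of the remainder is the identity of \citet{Knight}, and the second-order bias of convolution smoothing is known from \citet{FGH}. None of these tools is new. The saving comes from where they are applied, as the next example illustrates.

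\begin{example}
Let $R(e,d)$ be the error made by linearising the check function at $e$ and moving by $d$. Then $0\le R(e,d)\le |d|$, and $ER(e,d)\asymp d^2$ for small $d$ if the density of $e$ is continuous and positive at zero. A sum of $n$ independent copies is therefore within a factor $1\pm\lambda$ of its mean, except with probability $2\exp(-c\lambda^2n|d|)$. At $|d|=n^{-1/2}$ this is still small enough for a union bound over any grid of polynomial size. No variance has to be computed.
\end{example}

Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item We derive the Bahadur representation from the observation in Example 1. One union bound covers all parameter values and time points. With sample size $T$ and bandwidth $\delta$, the term $\log T/(T\delta)$ in the error improves to $1/(T\delta)$. Asymptotic normality of the coefficients then needs no preliminary rate.

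\item For the TV-QIR we work with the score instead of the loss. The fitted smoothed score differs from the stationary unsmoothed score by an array that tends to zero in $L^2$. This one fact handles the parameter perturbation, the smoothing and the nonstationarity together, and no rate or blocking is needed. In both limit theorems the condition $\sqrt{T\delta}/m\to0$ on the smoothing parameter weakens to $\sqrt{T\delta}/m^2\to0$.

\item The phrase ``$o_P(1)$ uniformly in $\gamma$'' in the representation can place the supremum over rescaled time $\gamma$ outside or inside the probability. We prove the first version under GLP's assumptions. GLP use the second for their uniform rates, and we show that it is false under those assumptions alone. We prove it under a moment bound that their argument uses implicitly, or under a restriction on the rates, or under their own dependence assumption.
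\end{enumerate}

Section \ref{S2} states the results and Section \ref{S3} concludes. Appendix A contains the counterexample and Appendix B the proofs. No result of GLP is used.

We close this section with notation. We write $|\cdot|$ for the Euclidean or spectral norm, and $\|Z\|_\nu=(E|Z|^\nu)^{1/\nu}$. Constants $C<\infty$ and $\varrho\in(0,1)$ may change between occurrences, and $T$ is always large. The level $\tau\in(0,1)$ is fixed, $\psi(u)=\tau-\I(u<0)$ and $\rho_\tau(u)=u\psi(u)$. For a kernel $K$ and a point $\gamma$, put
\[
n=T\delta,\qquad \gamma_t=\max(t,0)/T,\qquad w_t=(\gamma_t-\gamma)/\delta,\qquad K_t=K(w_t),\qquad W_t=(1,w_t)^\top .
\]
Finally, $v_k=\int w^kK(w)\dd w$ and $a_1=\int K^2(w)\dd w$.

\section{The Setup and Theory}\label{S2}

The $p$-dimensional observations are adapted to a filtration $(\cF_t)$ and satisfy
\[
y_t=\sum_{k=1}^qA_k(\gamma_t)y_{t-k}+e_t,\qquad\text{that is,}\qquad y_{\ell,t}=x_{t-1}^\top\beta_\ell(\gamma_t)+e_{\ell,t}\quad(1\le\ell\le p),
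\]
where $x_{t-1}=\VEC(y_{t-1},\dots,y_{t-q})$. Let $\tilde A(\gamma)$ be the companion matrix and $\tilde A_t=\tilde A(\gamma_t)$. As in GLP, the data are the moving average solution
\begin{equation}\label{ma}
x_t=\sum_{k\ge0}\tilde A_t\cdots\tilde A_{t-k+1}\,(e_{t-k}^\top,0)^\top .
\end{equation}
Assumptions 1--5 below are those of GLP at the level $\tau$, with their numbering, less some clauses that we never use. An estimator is any measurable minimiser of its objective function.

\subsection{Stability of the Recursion}

Write $E_{t-1}=E[\,\cdot\mid\cF_{t-1}]$. Scalar functions act on vectors coordinatewise.

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}[leftmargin=*]
\item
\begin{enumerate}
\item $\sup_{t\le T}\|e_t\|_\nu\le C$ for some $\nu\ge4$.
\item $E_{t-1}\psi(e_t)=0$. Given $\cF_{t-1}$, each $e_{\ell,t}$ has a density $f_{\ell,t}\le C$, and $|f_{\ell,t}(w)-f_{\ell,t}(0)|\le C|w|$ on a fixed neighbourhood of zero.
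\end{enumerate}
\item
\begin{enumerate}
\item The $A_k$ are twice continuously differentiable on $[0,1]$, and every $\tilde A(\gamma)$ has spectral radius at most $\rho_y<1$.
\item There are deterministic positive definite matrices $D_{\ell,\gamma}$, continuous in $\gamma\in[0,1]$, such that for each $\ell$ and $0\le k\le4$,
\[
\sup_{\gamma\in[\delta,1-\delta]}\Big|\frac1n\sum_{t=1}^TK_tw_t^kf_{\ell,t}(0)x_{t-1}x_{t-1}^\top-v_kD_{\ell,\gamma}\Big|=o_P(1).
\]
\item For each $\gamma\in(0,1)$ there is a deterministic matrix $M_\gamma$ such that
\[
\frac1n\sum_{t=1}^TK_t^2\,E_{t-1}[\psi(e_t)\psi(e_t)^\top]\otimes x_{t-1}x_{t-1}^\top\to_Pa_1M_\gamma .
\]
\end{enumerate}
\end{enumerate}
\end{assumption}

Part 2(c) is the block of GLP's condition that concerns the level coefficients. Under Assumption \ref{A1} alone, the only property of the recursion that we need is a moment bound.

\begin{proposition}\label{P1}
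Under Assumptions \ref{A1}.1(a) and \ref{A1}.2(a), $|\tilde A_t\cdots\tilde A_{t-k+1}|+\sup_\gamma|\tilde A(\gamma)^k|\le C\varrho^k$ for all $t\le T$ and $k\ge0$, and $\sup_{t\le T}\|x_t\|_\nu\le C$.
\end{proposition}

\subsection{The Smoothed Check Function}

\begin{assumption}\label{A2}
$\phi$ is a symmetric probability density supported on $[-1,1]$.
\end{assumption}

For $m\ge1$, the smoothed check function, its derivative and its remainder are
\begin{gather*}
\rho_{\tau,m}(u)=\int\rho_\tau(u+z/m)\phi(z)\dd z,\qquad \psi_m(u)=\int\psi(u+z/m)\phi(z)\dd z,\\
R(u,d)=\rho_{\tau,m}(u+d)-\rho_{\tau,m}(u)-\psi_m(u)d=\int_0^d\{\psi_m(u+v)-\psi_m(u)\}\dd v .
\end{gather*}

\begin{lemma}\label{L1}
Under Assumption \ref{A2}, $0\le R(u,d)\le|d|$, and $R$ is $1$-Lipschitz in $d$. Suppose that, given a $\sigma$-field $\mathcal G$, the variable $u$ has a density $g\le C$ with $|g(w)-g(0)|\le C|w|$ on a fixed neighbourhood of zero. Then, for every $\mathcal G$-measurable $d$,
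\begin{align}
E[\psi_m(u+d)-\psi(u)\mid\mathcal G]&=g(0)d+O(d^2+m^{-2}),\label{lin}\\
E[R(u,d)\mid\mathcal G]&=\tfrac12g(0)d^2+O\big(d^2\min\{1,|d|+m^{-1}\}\big),\label{quad}
\end{align}
with deterministic implied constants.
\end{lemma}

\subsection{Estimation}

\begin{assumption}\label{A3}
$K$ is a symmetric Lipschitz probability density supported on $[-1,1]$. Moreover, $\delta\asymp T^{-\vartheta}$ with $\vartheta\ge1/5$, and $\log T/(T^{1-2/\nu}\delta)\to0$.
\end{assumption}

The last condition forces $\vartheta<1-2/\nu$. Hence
\begin{equation}\label{rates}
\delta^2\le Cn^{-1/2},\qquad\text{and}\qquad T^{1/\nu}n^{-1/2}\le CT^{-c}\ \text{ for some }c>0 .
\end{equation}
Let $B^0$ and $B^1$ have columns $b_\ell^0$ and $b_\ell^1$, and put $d_{\ell,t}=x_{t-1}^\top\{\beta_\ell(\gamma_t)-b_\ell^0-(\gamma_t-\gamma)b_\ell^1\}$. The estimator $(\widehat B^0,\widehat B^1)$ minimises
\[
Q=\frac1n\sum_{t=1}^T\sum_{\ell=1}^pK_t\,\rho_{\tau,m}(e_{\ell,t}+d_{\ell,t}).
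\]
Write $\beta=(\beta_1,\dots,\beta_p)$ and $\Delta B_\delta=\VEC\big(B^0-\beta(\gamma),\,\delta\{B^1-\beta'(\gamma)\}\big)$. Define
\begin{gather*}
Q_e=\frac1n\sum_{t,\ell}K_t\rho_{\tau,m}(e_{\ell,t}),\qquad Q_1=-\frac1n\sum_{t,\ell}K_t\psi_m(e_{\ell,t})d_{\ell,t},\qquad Q_2=\sum_\ell Q_{2,\ell},\\
Q_{2,\ell}=\frac12\int\pi_\ell(w)^\top D_{\ell,\gamma}\pi_\ell(w)K(w)\dd w,\\
\pi_\ell(w)=b_\ell^0-\beta_\ell(\gamma)+w\delta\{b_\ell^1-\beta_\ell'(\gamma)\}-\tfrac12w^2\delta^2\beta_\ell''(\gamma).
\end{gather*}
Since $v_1=v_3=0$, this $Q_2$ is the one in GLP.

\begin{theorem}[Bahadur representation; GLP, Theorem 2.1]\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold and $m\to\infty$. For any sequence $\varepsilon_T\to0$, put
\[
Z_T(\gamma)=\sup_{|\Delta B_\delta|\le\varepsilon_T}\frac{|Q-Q_e+Q_1-Q_2|}{|\Delta B_\delta|^2+1/n}.
\]
\begin{enumerate}[leftmargin=*]
\item $Z_T(\gamma)=o_P(1)$ uniformly in $\gamma$, in the sense that $\sup_{\gamma\in[\delta,1-\delta]}\Pr(Z_T(\gamma)>c)\to0$ for every $c>0$.
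\item $\sup_{\gamma\in[\delta,1-\delta]}Z_T(\gamma)=o_P(1)$ if any one of the following also holds:
\begin{enumerate}
\item $\sup_{\gamma\in[\delta,1-\delta]}n^{-1}\sum_tK_t|x_{t-1}|^3=O_P(1)$;
\item $\varepsilon_T+1/m=o(\delta^{3/\nu})$;
\item Assumption \ref{A4} below.
\end{enumerate}
\end{enumerate}
\end{theorem}

GLP have the larger denominator $|\Delta B_\delta|^2+\delta^4+\log T/n$. A bound such as (a) is implicit in their proof, where the cubic term of the conditional mean is discarded uniformly in $\gamma$. Appendix A shows that part 2 fails if no condition is added, even with their denominator. The next result uses part 1 only.

\begin{theorem}[GLP, Theorem 2.2]\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold and $\sqrt n/m^2\to0$. For $\gamma\in(0,1)$ and $\Sigma=\diag\{D_{1,\gamma},\dots,D_{p,\gamma}\}$,
\[
\sqrt n\,\VEC\big\{\widehat B^0-\beta(\gamma)-\tfrac12v_2\delta^2\beta''(\gamma)\big\}\to_DN\big(0,\,a_1\Sigma^{-1}M_\gamma\Sigma^{-1}\big).
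\]
\end{theorem}

\subsection{Impulse Response Analysis}

Let $(\eta_t)$ be i.i.d., $\mathcal E_t=(\dots,\eta_{t-1},\eta_t)$ and $\cH_t=\sigma(\mathcal E_t)$. For a function $Z$ of this sequence, $Z^{(s)}$ is its value after $\eta_s$ is replaced by an independent copy.

\begin{assumption}\label{A4}
$e_t=\tilde e_t(\gamma_t)$, where $\tilde e_t(\gamma)=G_e(\gamma,\mathcal E_t)$ satisfies, for $\gamma,\gamma'\in[0,1]$ and $k\ge0$,
\[
\|\tilde e_t(\gamma)\|_\nu\le C,\qquad\|\tilde e_t(\gamma)-\tilde e_t(\gamma')\|_\nu\le C|\gamma-\gamma'|,\qquad\|\tilde e_t(\gamma)-\tilde e_t(\gamma)^{(t-k)}\|_\nu\le C\varrho^k .
\]
\end{assumption}

GLP also impose a recursive ordering of the variables, which matters for interpretation but not for the limit theory. Fix a pair $(i,j)$ and a horizon $h\ge1$, and put
\[
Y_t=y_{i,t+h},\qquad X_t=(y_{1,t},\dots,y_{j,t},x_{t-1}^\top)^\top .
\]
Define $\tilde x_t(\gamma)$, $\tilde Y_t(\gamma)$ and $\tilde X_t(\gamma)$ in the same way from the stationary VAR with coefficients $A_k(\gamma)$ and errors $\tilde e_t(\gamma)$. Let $\alpha(\gamma)$ minimise $a\mapsto E\rho_\tau\{\tilde Y_t(\gamma)-\tilde X_t(\gamma)^\top a\}$. The TV-QIR is its $j$th coordinate, $\Psi(\gamma)=\iota_j^\top\alpha(\gamma)$. The estimator is $\widehat\Psi(\gamma)=\iota_j^\top\widehat a^0$, where $(\widehat a^0,\widehat a^1)$ minimises
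\[
\sum_{t=1}^{T-h}K_t\,\rho_{\tau,m}\big(Y_t-X_t^\top\{a^0+(\gamma_t-\gamma)a^1\}\big).
\]
The residuals and the stationary score are
\[
u_t=Y_t-X_t^\top\alpha(\gamma_t),\qquad\tilde u_t(\gamma)=\tilde Y_t(\gamma)-\tilde X_t(\gamma)^\top\alpha(\gamma),\qquad\tilde s_t(\gamma)=\psi(\tilde u_t(\gamma))\tilde X_t(\gamma).
\]
Let $g_t(\cdot\mid X_t)$ be the density of $u_t$ given $X_t$, and $\tilde g(\cdot\mid x;\gamma)$ that of $\tilde u_t(\gamma)$ given $\tilde X_t(\gamma)=x$.

\begin{assumption}\label{A5}
At the point $\gamma\in(0,1)$ under study:
\begin{enumerate}[leftmargin=*]
\item For every $\gamma'$, the density of $\tilde e_{i,t}(\gamma')$ given $\cH_{t-1}$ is at most $C$. Also, $|g_t(w\mid X_t)-g_t(0\mid X_t)|\le C|w|$ on a fixed neighbourhood of zero.
\item $\tilde g(0\mid x;\gamma')$ is Lipschitz in $(x,\gamma')$ for $\gamma'$ near $\gamma$, and
\[
\max_{|w_t|\le1}\|g_t(0\mid X_t)-\tilde g(0\mid\tilde X_t(\gamma_t);\gamma_t)\|_2\to0 .
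\]
\item The matrices $D=E[\tilde g(0\mid\tilde X_0(\gamma);\gamma)\tilde X_0(\gamma)\tilde X_0(\gamma)^\top]$ and $V=\sum_{k\in\mathbb Z}E[\tilde s_0(\gamma)\tilde s_k(\gamma)^\top]$ are positive definite.
\item $\alpha$ is twice continuously differentiable near $\gamma$.
\end{enumerate}
\end{assumption}

\begin{theorem}[GLP, Theorem 2.4]\label{T3}
Let Assumptions \ref{A1}--\ref{A5} hold and $\sqrt n/m^2\to0$. Then
\[
\sqrt n\,\big\{\widehat\Psi(\gamma)-\Psi(\gamma)-\tfrac12v_2\delta^2\Psi''(\gamma)\big\}\to_DN\big(0,\,a_1\iota_j^\top D^{-1}VD^{-1}\iota_j\big).
\]
\end{theorem}

The proof does not use Theorem \ref{T1}, nor parts 2(b) and 2(c) of Assumption \ref{A1}.

\section{Conclusion}\label{S3}

The Bahadur representation rests on the nonnegativity of the remainder, and the impulse response theorem on the $L^2$ continuity of the score. Both central limit theorems hold under GLP's assumptions, with a weaker condition on $m$. To make the representation hold at all time points simultaneously, one must also exclude local bursts of large regressors, which GLP's dependence assumption does. We have not revisited their results on lag selection and covariance estimation.

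\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{proposition}{0}

\subsection{A Counterexample to Simultaneous Uniformity}

This appendix is not needed for the proofs of the theorems.

\begin{proposition}
Let $\tau=1/4$, let Assumptions \ref{A2} and \ref{A3} hold, and let $m\to\infty$. There is a model with $p=2$ and $q=1$ that satisfies Assumption \ref{A1}, including the clauses of GLP's version omitted above, and for which
\[
\sup_{\gamma\in[\delta,1-\delta]}\ \sup_{|\Delta B_\delta|\le2\delta^{1/\nu}}\frac{|Q-Q_e+Q_1-Q_2|}{|\Delta B_\delta|^2+\delta^4+\log T/n}\to_P\infty .
\]
\end{proposition}

\begin{proof}
Take the following independent variables: $\Gamma$ uniform on $[1/4,3/4]$, fair signs $\sigma_t$, and $V_t\in[0,1/2]$. Here $V_t$ is uniform for odd $t$ and has density $16|v-1/4|$ for even $t$. With $L=\delta^{-1/\nu}$, put
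\[
\omega_t=\sigma_t\big\{V_t+L\cdot\I(t\text{ odd},\ V_t>3/8,\ |\gamma_t-\Gamma|\le\delta)\big\},\qquad y_t=(\tfrac12+\omega_t,\ \tfrac12-\omega_t)^\top .
\]
Let $(\cF_t)$ be the natural filtration, and let all entries of $A_1$ equal $1/4$. The spectral radius is $1/2$, and $e_t=(\frac14+\omega_t,\frac14-\omega_t)^\top$.

We first check the assumption. We have $E|\omega_t|^\nu\le C(1+\delta L^\nu)\le C$. Given $\Gamma$ and the past, each $e_{\ell,t}$ is negative with probability $1/4$ and has a density bounded by $2$. For $|w|<1/8$ this density equals $1$ if $t$ is odd and $8|w|$ if $t$ is even. These facts survive averaging over $\Gamma$, so part 1 holds. GLP also require linear conditional quantiles given $x_{t-1}$ at every level. This holds because $y_t$ is independent of $y_{t-1}$ and $y_{1,t-1}+y_{2,t-1}=1$.

The sum in part 2(b) involves only the bounded i.i.d.\ vectors $y_{t-1}$ with $t$ odd. Hoeffding's inequality on a $T^{-2}$-grid of $\gamma$ gives that condition, with the positive definite matrix $D_{\ell,\gamma}=\frac12E[y_0y_0^\top]$. In part 2(c), $E_{t-1}[\psi(e_t)\psi(e_t)^\top]$ is constant. For fixed $\gamma$, with probability $1-O(\delta)$ we have $\omega_{t-1}=\sigma_{t-1}V_{t-1}$ throughout the window. Chebyshev's inequality then gives part 2(c), and also its versions with weights $w_t$ and $w_t^2$.

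Now take $\gamma=\Gamma$ and $b_1^0=\beta_1+L^{-1}(1,-1)^\top$, and keep all other coefficients at their true values. Then $|\Delta B_\delta|=\sqrt2/L$ and $d_{1,t}=-2\omega_{t-1}/L$. Consider even $t$ with $|\gamma_{t-1}-\Gamma|\le\delta$. Given $\Gamma$, the events $\{\omega_{t-1}>L,\ \omega_t>0\}$ are independent and have probability $1/16$. On such an event $1/4<e_{1,t}\le3/4$ and $d_{1,t}<-2$, so $R(e_{1,t},d_{1,t})=|e_{1,t}+d_{1,t}|>1$ once $m\ge4$. Since $R\ge0$,
\[
Q-Q_e+Q_1=\frac1n\sum_{t,\ell}K_tR(e_{\ell,t},d_{\ell,t})\ge\frac1{32}+o_P(1).
\]
Both $Q_2$ and the denominator tend to zero, which proves the claim.
\end{proof}

\section*{Appendix B}
\setcounter{section}{2}\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{lemma}{0}

\subsection{Preliminary Lemmas}

Besides martingale convergence and the ergodic theorem, we quote two classical results.

\emph{Convexity lemma} \citep[Section 6]{Pollard}. If random convex functions on $\mathbb R^d$ converge pointwise in probability to a finite deterministic function, then they converge in probability uniformly on compact sets.

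\emph{Martingale central limit theorem} \citep[Corollary 3.1 and the remarks after it]{HH}. Let $(\xi_{t,T})$ be a square integrable martingale difference array. Suppose that its conditional covariance matrices have a sum converging in probability to a constant $\Omega$, and that $\sum_tE[|\xi_{t,T}|^2\I(|\xi_{t,T}|>c)]\to0$ for all $c>0$. Then $\sum_t\xi_{t,T}\to_DN(0,\Omega)$. (The vector case follows by the Cram\'er--Wold device.)

The following four lemmas are standard in kind, and GLP use estimates like the last two. All four are proved in Appendix \ref{B3}.

\begin{lemma}[after \citealp{Freedman}]\label{Lch}
Let $\xi_1,\dots,\xi_T\in[0,b]$ be adapted and $\mu_t=E_{t-1}\xi_t$. For $0<\lambda\le1$ and $z>0$, with probability at least $1-2e^{-z}$,
\[
\Big|\sum_t(\xi_t-\mu_t)\Big|\le\lambda\sum_t\mu_t+bz/\lambda .
\]
\end{lemma}

\begin{lemma}[\citealp{HP}]\label{Lcv}
Let $\cL_T$ be random convex functions with $\cL_T(\theta)=\frac12\theta^\top H\theta-G_T^\top\theta+o_P(1)$ for each $\theta$, where $H$ is a fixed positive definite matrix and $G_T=O_P(1)$. Then any minimiser of $\cL_T$ equals $H^{-1}G_T+o_P(1)$.
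\end{lemma}

\begin{lemma}\label{Lsc}
Let $u$ have a density bounded by $C$, let $\|X\|_4\le C$, and let $\|u-u'\|_4+\|X-X'\|_4\le\epsilon\le C$. Then
\[
\|\psi(u)X-\psi(u')X'\|_1\le C\epsilon^{3/5},\qquad\|\psi(u)X-\psi(u')X'\|_2\le C\epsilon^{1/5}.
\]
The bounds also hold with $\psi_m$ in both terms. With $\psi_m$ in the first term only, they hold with $\epsilon+1/m$ in place of $\epsilon$.
\end{lemma}

\begin{lemma}\label{Lst}
Under Assumptions \ref{A1}.2(a) and \ref{A4}, uniformly in $t\le T$, $\gamma\in[0,1]$ and $k\ge0$,
\begin{gather*}
\|x_t-\tilde x_t(\gamma)\|_4\le C(|\gamma_t-\gamma|+1/T),\\
\|x_t-x_t^{(t-k)}\|_4+\|\tilde x_t(\gamma)-\tilde x_t(\gamma)^{(t-k)}\|_4\le C\varrho^k .
\end{gather*}
\end{lemma}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
This is the usual argument for slowly varying systems. Fix $\rho_1\in(\rho_y,1)$. The resolvent $(zI-\tilde A(\gamma))^{-1}$ is bounded on the compact set $\{|z|=\rho_1\}\times[0,1]$, so Cauchy's formula gives $|\tilde A(\gamma)^k|\le C\rho_1^k$. Choose $k_0$ making this bound at most $1/4$. As $\tilde A$ is Lipschitz, $\tilde A_t\cdots\tilde A_{t-k_0+1}=\tilde A_t^{k_0}+O(1/T)$ has norm at most $1/2$. Splitting a longer product into blocks of length $k_0$ gives the geometric bound. The moment bound follows from \eqref{ma}.
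\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
The first claims hold because $\psi_m$ is nondecreasing with values in $[\tau-1,\tau]$. For $\mathcal G$-measurable $a$ and $b$,
\[
E[\psi(u+b)-\psi(u+a)\mid\mathcal G]=\int_a^bg(-s)\dd s,
\]
and $|g(-s)-g(0)|\le C\min\{1,|s|\}$ for all $s$. For \eqref{lin}, take $a=0$ and $b=d+z/m$, integrate against $\phi(z)$, and use $\int z\phi(z)\dd z=0$. For \eqref{quad}, take $a=z/m$ and $b=v+z/m$, and integrate against $\phi(z)$ and over $v$ from $0$ to $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
All terms are sums over $\ell$, so we fix $\ell$ and drop it from $e$, $d$, $f$, $b$, $\beta$ and $\pi$. Put $\theta=(b^0-\beta(\gamma),\,\delta\{b^1-\beta'(\gamma)\})$ and $r=|\theta|+n^{-1/2}$. By Taylor's theorem and \eqref{rates}, uniformly over $\gamma$, $\theta$ and $|w_t|\le1$,
\begin{equation}\label{taylor}
d_t=-x_{t-1}^\top\{\pi(w_t)+o(\delta^2)\},\qquad|d_t|\le C(|\theta|+\delta^2)|x_{t-1}|\le Cr|x_{t-1}|.
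\end{equation}
The $\ell$th term of $Q-Q_e+Q_1$ and its compensator are
\[
S=\frac1n\sum_tK_tR(e_t,d_t),\qquad\bar S=\frac1n\sum_tK_t\int R(u,d_t)f_t(u)\dd u .
\]

\emph{Step 1: $S$ is close to $\bar S$.} Let $\chi=T^{1/\nu}\log T$ and $\lambda=(\chi n^{-1/2}\log^2T)^{1/2}$. Then $\lambda\to0$ by \eqref{rates}. The event $\mathcal A=\{\max_{1\le t\le T}|x_{t-1}|\le\chi\}$ has probability tending to one, by Proposition \ref{P1} and Markov's inequality. Apply Lemma \ref{Lch} to $\xi_t=K_tR(e_t,d_t)\I(|x_{t-1}|\le\chi)\in[0,Cr\chi]$ with $z=\log^2T$. For each $(\gamma,\theta)$, on $\mathcal A$ and outside an event of probability at most $2e^{-\log^2T}$,
\begin{equation}\label{rel}
|S-\bar S|\le\lambda\bar S+C\lambda r^2 .
\end{equation}
Take a $T^{-5}$-net of $\{\gamma\in[\delta,1-\delta],\ |\theta|\le1\}$ with at most $T^C$ points. With probability tending to one, \eqref{rel} holds at all of them. On $\mathcal A$, each $d_t$ and its Lipschitz constant in $(\gamma,\theta)$ are at most $C\chi/\delta$, and $K_t$ is $C/\delta$-Lipschitz. Hence $S$ and $\bar S$ have Lipschitz constant at most $CT\chi/(n\delta^2)\le CT^4/n$. Moving to the nearest point of the net changes them by at most $Cr^2/T\le C\lambda r^2$, and changes $r$ by at most a factor of two. So \eqref{rel} holds for all $(\gamma,\theta)$ at once, with probability tending to one.

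\emph{Step 2: $\bar S$ is close to $Q_{2,\ell}$.} Let $|\theta|\le\varepsilon_T$, $\kappa=\varepsilon_T+\delta^2+1/m$, and
\[
J(\gamma)=\frac1n\sum_tK_t\min\{|x_{t-1}|^2,\ \kappa(1+|x_{t-1}|)^3\}.
\]
By \eqref{quad} and \eqref{taylor}, $\bar S=(2n)^{-1}\sum_tK_tf_t(0)d_t^2+O(r^2J(\gamma))$. The polynomial $\pi$ has degree two and coefficients $O(r)$. By \eqref{taylor} and Assumption \ref{A1}.2(b), the first term is therefore $Q_{2,\ell}+o_P(r^2)$, uniformly in $(\gamma,\theta)$. Also $Q_{2,\ell}\le Cr^2$. Inserting this in \eqref{rel} and summing over $\ell$ gives
\begin{equation}\label{key}
Z_T(\gamma)\le CJ(\gamma)+o_P(1),\qquad\text{with the $o_P(1)$ term free of $\gamma$}.
\end{equation}
Since $\sup_\gamma EJ(\gamma)\le C\kappa\to0$, part 1 follows.

\emph{Step 3: part 2.} By \eqref{key}, we need $\sup_\gamma J(\gamma)=o_P(1)$. Under (a) this is immediate. Under (b), H\"older's inequality gives
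\[
\sup_\gamma J(\gamma)\le C\kappa\Big\{\frac1n\sum_{t=1}^T(1+|x_{t-1}|)^\nu\Big\}^{3/\nu}=O_P(\kappa\delta^{-3/\nu})=o_P(1).
\]
Under (c), let $N=\lceil\log^2T\rceil$ and $\bar x_t=E[x_t\mid\eta_{t-N+1},\dots,\eta_t]$. By Lemma \ref{Lst},
\[
x_t-\bar x_t=\sum_{k\ge N}E[x_t-x_t^{(t-k)}\mid\eta_{t-k},\dots,\eta_t]
\]
has $L^2$ norm at most $C\varrho^N$. So, with probability tending to one, $\mathcal A$ holds and $\max_{0\le t<T}|x_t-\bar x_t|\le1$. The $t$th minimum in $J$ is then at most $\xi_t'=\min\{\chi^2,\kappa(2+|\bar x_{t-1}|)^3\}$. These variables have mean at most $C\kappa$, and are independent within each residue class modulo $N$. Apply Lemma \ref{Lch}, with $1$ in place of $\lambda$ and $z=\log^2T$, to each class within each of the at most $T^2$ intervals of $\{1,\dots,T\}$. With probability tending to one,
\[
\sup_\gamma J(\gamma)\le C\kappa+CN\chi^2n^{-1}\log^2T\le C(\kappa+\lambda^4)\to0.\qedhere
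\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\cL_T(\theta)$ be the value of $nQ$ at $\Delta B_\delta=\theta/\sqrt n$, minus its value at $\Delta B_\delta=0$. Write $\theta=(\theta_0,\theta_1)$ and $\mu=\frac12\sqrt n\,\delta^2\VEC\beta''(\gamma)=O(1)$. Part 1 of Theorem \ref{T1} gives, for each $\theta$,
\[
\cL_T(\theta)=\tfrac12\theta^\top\diag\{\Sigma,v_2\Sigma\}\theta-v_2\theta_0^\top\Sigma\mu-\theta^\top U+o_P(1),
\]
where $U=(U_0,U_1)=n^{-1/2}\sum_tK_tW_t\otimes\psi_m(e_t)\otimes x_{t-1}$.

The difference $\psi_m(e_{\ell,t})-\psi(e_{\ell,t})$ has conditional mean $O(m^{-2})$ by \eqref{lin}. It is bounded by $\I(|e_{\ell,t}|\le1/m)$, so its conditional variance is $O(1/m)$. Replacing $\psi_m$ by $\psi$ thus changes $U$ by $O_P(\sqrt n\,m^{-2}+m^{-1/2})=o_P(1)$. The result is a martingale sum of bounded variance, whose increments have fourth moments summing to $O(1/n)$. Hence $U=O_P(1)$, and $U_0\to_DN(0,a_1M_\gamma)$ by Assumption \ref{A1}.2(c) and the martingale central limit theorem. Lemma \ref{Lcv} now gives $\sqrt n\VEC\{\widehat B^0-\beta(\gamma)\}=v_2\mu+\Sigma^{-1}U_0+o_P(1)$.
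\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $\tilde s_t=\tilde s_t(\gamma)$ and $\mu=\frac12\sqrt n\,\delta^2\alpha''(\gamma)=O(1)$. For $\theta=(\theta_0,\theta_1)$, define the local coefficient and the fitted score by
\[
\alpha_t(\theta)=\alpha(\gamma)+(\gamma_t-\gamma)\alpha'(\gamma)+n^{-1/2}(\theta_0+w_t\theta_1),\qquad s_t(\theta)=\psi_m\big(Y_t-X_t^\top\alpha_t(\theta)\big)X_t .
\]
All bounds below are uniform over $|w_t|\le1$ and over $\theta$ in a bounded set.

For any fixed $a$, the variable $Y_t-X_t^\top a$ is $e_{i,t+h}$ plus an $\cF_{t+h-1}$-measurable term. So its density given $X_t$ is at most $C$. The same holds for the stationary versions, by Assumption \ref{A5}.1. Thus Lemma \ref{Lsc} applies to all these residuals. The population criterion is also differentiable, which gives $E\tilde s_t(\gamma')=0$ for every $\gamma'$.

\emph{Step 1: the mean of the score.} Compare $\psi(u_t)X_t$ with $\tilde s_t(\gamma_t)$. Lemmas \ref{Lsc} and \ref{Lst} give $E[\psi(u_t)X_t]=O(T^{-3/5})$. Assumption \ref{A5}.2, Lemma \ref{Lst} and the Cauchy--Schwarz inequality give $E[g_t(0\mid X_t)X_tX_t^\top]=D+o(1)$. By Taylor's theorem,
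\[
\sqrt n\{\alpha(\gamma_t)-\alpha_t(\theta)\}=w_t^2\mu-\theta_0-w_t\theta_1+o(1).
\]
Apply \eqref{lin} conditionally on $X_t$, with $u=u_t$ and $d=X_t^\top\{\alpha(\gamma_t)-\alpha_t(\theta)\}$. Since $\sqrt n(T^{-3/5}+n^{-1}+m^{-2})\to0$, we obtain
\begin{equation}\label{mean}
\sqrt n\,Es_t(\theta)=D(w_t^2\mu-\theta_0-w_t\theta_1)+o(1).
\end{equation}

\emph{Step 2: the fluctuation of the score.} Let $\cP_s=E[\,\cdot\mid\cH_s]-E[\,\cdot\mid\cH_{s-1}]$. This is an orthogonal projection, and $\cP_sZ=E[Z-Z^{(s)}\mid\cH_s]$. Hence $\|\cP_sZ\|_2\le\min\{\|Z\|_2,\|Z-Z^{(s)}\|_2\}$. A square integrable $\cH_{t+h}$-measurable array $\Xi_t$ satisfies $\Xi_t-E\Xi_t=\sum_{k\ge0}\cP_{t+h-k}\Xi_t$, and for fixed $k$ these terms are orthogonal in $t$. Therefore
\begin{equation}\label{proj}
\Big\|\frac1{\sqrt n}\sum_tK_tW_t\otimes(\Xi_t-E\Xi_t)\Big\|_2\le C\sum_{k\ge0}\max_{|w_t|\le1}\|\cP_{t+h-k}\Xi_t\|_2 .
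\end{equation}
Take $\Xi_t=s_t(\theta)-\tilde s_t$. By Lemmas \ref{Lsc} and \ref{Lst},
\begin{equation}\label{two}
\|\Xi_t\|_2\le C(\delta+n^{-1/2}+m^{-1})^{1/5}\to0,\qquad\|\cP_{t+h-k}s_t(\theta)\|_2+\|\cP_{t+h-k}\tilde s_t\|_2\le C\varrho^k .
\end{equation}
So the right side of \eqref{proj} tends to zero by dominated convergence. Put $U=(U_0,U_1)=n^{-1/2}\sum_tK_tW_t\otimes\tilde s_t$, which is $O_P(1)$ by \eqref{proj} and \eqref{two}. Combining this with \eqref{mean} and $n^{-1}\sum_tK_tw_t^k\to v_k$ gives
\begin{equation}\label{score}
\frac1{\sqrt n}\sum_tK_tW_t\otimes s_t(\theta)=G_T-H\theta+o_{L^2}(1),
\end{equation}
where $G_T=(U_0+v_2D\mu,\ U_1)$ and $H=\diag\{D,v_2D\}$.

\emph{Step 3: the estimator.} The left side of \eqref{score} is minus the gradient of the convex function
\[
\cL_T(\theta)=\sum_tK_t\big\{\rho_{\tau,m}(Y_t-X_t^\top\alpha_t(\theta))-\rho_{\tau,m}(Y_t-X_t^\top\alpha_t(0))\big\}.
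\]
Integrating along the segment from $0$ to $\theta$ gives $\cL_T(\theta)=\frac12\theta^\top H\theta-G_T^\top\theta+o_P(1)$. By Lemma \ref{Lcv},
\[
\sqrt n\{\widehat a^0-\alpha(\gamma)\}=v_2\mu+D^{-1}U_0+o_P(1).
\]
It remains to show that $U_0\to_DN(0,a_1V)$.

\emph{Step 4: the limit of $U_0$.} By \eqref{two}, $\zeta_t=\sum_{k\ge0}\cP_{t+h}\tilde s_{t+k}$ converges in $L^2$. It is a stationary ergodic martingale difference sequence. Stationarity and orthogonality of the projections give
\[
E[\zeta_0\zeta_0^\top]=\sum_{l\in\mathbb Z}\sum_{k\ge0}E[(\cP_{h-k}\tilde s_0)(\cP_{h-k}\tilde s_l)^\top]=V .
\]
Summing over all integers $t$ and shifting the index, $\sqrt n\,U_0=\sum_{k\ge0}\sum_tK_{t+k}\cP_{t+h}\tilde s_{t+k}$. The differences $K_{t+k}-K_t$ are $O(k/n)$, and for each $k$ at most $Cn$ of them are nonzero. Hence
\[
\Big\|U_0-\frac1{\sqrt n}\sum_tK_t\zeta_t\Big\|_2\le C\sum_{k\ge0}\varrho^kk/n\to0 .
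\]
Approximating $K^2$ uniformly by step functions and using the $L^1$ ergodic theorem, we get $n^{-1}\sum_tK_t^2E[\zeta_t\zeta_t^\top\mid\cH_{t+h-1}]\to_Pa_1V$. The Lindeberg condition holds because the $\zeta_t$ are identically distributed and square integrable. The martingale central limit theorem completes the proof.
\end{proof}

\subsection{Proofs of the Preliminary Lemmas}\label{B3}

\begin{proof}[Proof of Lemma \ref{Lch}]
By scaling, take $b=1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, and $\xi_t^2\le\xi_t$, we have $E_{t-1}e^{\pm\lambda\xi_t}\le\exp(\pm\lambda\mu_t+\lambda^2\mu_t)$. So $\exp\{\pm\lambda\sum_t(\xi_t-\mu_t)-\lambda^2\sum_t\mu_t\}$ has mean at most one. Apply Markov's inequality for each sign.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcv}]
The convexity lemma, applied to $\cL_T(\theta)+G_T^\top\theta$, makes the error uniform on compact sets. Let $\theta^*=H^{-1}G_T=O_P(1)$ and $c>0$. Uniformly on the sphere $|\theta-\theta^*|=c$, we have $\cL_T(\theta)-\cL_T(\theta^*)\ge\frac12\lambda_{\min}(H)c^2+o_P(1)$. When this is positive, convexity puts every minimiser inside the sphere.
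\end{proof}

\begin{proof}[Proof of Lemma \ref{Lsc}]
If $\psi(u)\ne\psi(u')$, then $|u|\le\epsilon^{4/5}$ or $|u-u'|>\epsilon^{4/5}$. This has probability at most $C\epsilon^{4/5}$. Now apply H\"older's inequality to
\[
|\psi(u)X-\psi(u')X'|\le|X|\,\I\{\psi(u)\ne\psi(u')\}+|X-X'| .
\]
For $\psi_m$, shift both residuals, or only the first, by $z/m$, and average against $\phi(z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lst}]
The difference $z_t=x_t-\tilde x_t(\gamma)$ is bounded in $L^4$ and satisfies
\[
z_t=\tilde A(\gamma)z_{t-1}+\{\tilde A_t-\tilde A(\gamma)\}x_{t-1}+\big(\{e_t-\tilde e_t(\gamma)\}^\top,0\big)^\top .
\]
The last two terms have $L^4$ norm at most $C|\gamma_t-\gamma|$. Iteration and Proposition \ref{P1} give $\|z_t\|_4\le C\sum_{k\ge0}\varrho^k(|\gamma_t-\gamma|+k/T)$, which is the first bound. By \eqref{ma} and its stationary version, each term in the second bound is at most $C\sum_{l=0}^k\varrho^l\varrho^{k-l}$. Enlarging $\varrho$ absorbs the factor $k+1$.
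\end{proof}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Freedman} Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability} 1, 910--925.
\end{thebibliography}

\end{document}
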